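\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\title{Hard satisfiable instances for GUC and Randomized GUC:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\n}[1]{\overline{#1}}
\newtheorem{thm}{Theorem}

\begin{document}
\maketitle

\section{Introduction}
Many complete algorithms for SAT are of DPLL type \cite{DP,DLL}:
they assign variables one at a time and backtrack when they meet a
contradiction. This paper deals with two such algorithms, GUC (the
Generalized Unit Clause heuristic of \cite{ChaoFr}) and Randomized
GUC. Both split on a variable from a shortest clause.

Nikolenko \cite{Nik} proved that these two algorithms take
exponential time, with high probability, on certain satisfiable
formulas. His formulas lead the algorithm into a copy of the hard
unsatisfiable formula of Pudl\'ak and Impagliazzo \cite{PudImp}.
Lower bounds on satisfiable formulas were later obtained for much
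wider classes: myopic and drunk algorithms \cite{AHI}, drunk
algorithms splitting on linear forms \cite{IK}, and heuristics with
small memory \cite{Gae}. These proofs also rest on lower bounds for
the size of refutations.

We show that Nikolenko's theorems need no such bound. We keep the
layout of his second construction \cite[Section 5]{Nik}, in which
small clusters of clauses act as coin tosses and a wrong toss
releases an unsatisfiable formula. However, our unsatisfiable
formula has only eight clauses. They are longer than the clauses of
the clusters, so the algorithm postpones them, and it ends up
trying every combination of values for the remaining clusters. One
induction then shows that, on a 4-CNF with $N$ variables and fewer
than $5N$ clauses, either algorithm finishes within $t$ choices
with probability at most $4t\,2^{-N/2}$. This gives both theorems
of \cite{Nik} with a larger exponent. It also gives formulas of
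linear size for Randomized GUC, as asked in \cite[Section 6]{Nik}.

The effect we use is well known under the name of thrashing (see,
for example, \cite{Mack}). The closest earlier result of this kind
that we know is due to Ouyang \cite{Ouy}, whose formulas make
several branching rules spend $\Omega(2^{N/5})$ recursive calls
where $O(1)$ calls would do. The uniform distribution in our
induction is that of the balanced tree model of Chen, Gomes and
Selman \cite{CGS}.

Section 2 describes the algorithms, and Section 3 recalls the
theorems of \cite{Nik}. The whole proof is in Section 4. Section 5
is a supplement that raises the exponent for longer clauses, and
Section 6 lists some questions.

\section{Preliminaries}
A \emph{clause} is a set of literals on distinct variables, and a
\emph{formula} is a set of clauses. As in \cite{Nik}, a formula is
in $k$-CNF if its clauses have at most $k$ literals. A \emph{unit}
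clause has one literal. A literal is \emph{pure} if it occurs in
the formula and its negation does not. Satisfying a literal $l$
removes the clauses containing $l$ and deletes $\n{l}$ from the
others. For a formula $E$ we put $x\vee E=\{C\cup\{x\}\mid C\in
E\}$, and for a clause $C$ we put $\n{C}=\{\n{l}\mid l\in C\}$.

\begin{figure}[ht]
\centering
\fbox{\parbox{12cm}{
{\bf Input:} The current formula.\\
{\bf Method:}
\begin{enumerate}
\item If there are unit clauses, satisfy a random one.
\item Otherwise, if there are pure literals, satisfy a random one.
\item Otherwise, take a random shortest clause $C$ and satisfy a
random literal of $C$ (GUC) or of $C\cup\n{C}$ (Randomized GUC).
\end{enumerate}
}}
\caption{A choice of GUC and of Randomized GUC}\label{alg}
\end{figure}

The algorithms make \emph{choices} as shown in Fig.~\ref{alg}; each
random selection is uniform and uses fresh randomness. A choice
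made by rule 3 is \emph{free}, and the others are \emph{forced}. On
meeting a contradiction (an empty clause or two opposite unit
clauses), the algorithm returns to its last free choice and
replaces it with the opposite one, which counts as forced. Thus it
performs a depth-first search of a tree whose \emph{nodes} are
partial assignments. It stops when no clauses are left. We denote
by $T$ the total number of choices, free and forced. This is the
model of \cite{Nik}. Everything below also holds if rule 2 is
omitted.

\section{Known hard formulas}
The bounds of \cite{Nik} are expressed through the constants
$c_k=O(1/k^{1/8})$ in the lower bound $\Omega(2^{(1-c_k)N})$ of
\cite{PudImp} for DPLL-type algorithms on unsatisfiable formulas in
$k$-CNF. Here $0<c_k<1$, as that bound says nothing for $c_k\ge1$.
We use neither the bound nor any other property of the constants.

\begin{thm}[\cite{Nik}, Theorems 2 and 3]\label{old}
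Let $k\ge4$ and $c=c_{k-1}$. There are families of satisfiable
formulas in $k$-CNF with $N$ variables and
\begin{enumerate}
\item[(a)] $O(N)$ clauses, on which GUC makes at least
$poly(N)\,2^{\frac{c}{1+c}N}$ choices;
\item[(b)] $O(N^2)$ clauses, on which Randomized GUC makes at least
$poly(N)\,2^{\frac{2c}{2+3c}N}$ choices.
\end{enumerate}
Both bounds hold with probability $1-2^{-\Omega(N)}$.
\end{thm}

In \cite{Nik} the probability appears in the proofs rather than in
the statements. It cannot be dropped: on any satisfiable input, a
lucky run keeps the formula satisfiable at every choice and stops
after at most $N$ choices.

\section{Hard formulas for GUC and Randomized GUC}
Let $N\ge5$ and $M=\lfloor(N-3)/2\rfloor$. Let $Q$ consist of all
eight 3-clauses on $z_1,z_2,z_3$. (If $N$ is even, rename $z_3$ to
$z_4$ in the four clauses containing $\n{z_1}$; this only adjusts
the number of variables.) The formula $Q$ is unsatisfiable and has
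no pure literals. For $S\subseteq\{1,\ldots,M\}$ put
$$
F_S=\bigwedge_{i\in S}B_i,\qquad\mbox{where}\quad
B_i=(x_i\vee\n{y_i})\wedge(\n{x_i}\vee y_i)\wedge(x_i\vee Q).
$$
Our formula is $F=F_{\{1,\ldots,M\}}$. It is in 4-CNF and has $N$
variables and $10M<5N$ clauses. Each $F_S$ is satisfied by setting
all $x_i$ and $y_i$ to $true$.

Suppose that the current formula is $F_S$ or $F_S\wedge Q$, with
$S\ne\emptyset$. It has no pure literals, and its shortest clauses
are the 2-clauses. Hence either algorithm makes a free choice: it
picks some $i\in S$ and satisfies one of
$x_i,y_i,\n{x_i},\n{y_i}$, all four being equally likely. This
creates exactly one unit clause, and the next choice gives the
other variable of the pair the same value. So there are two
outcomes, each of probability $\frac12$:
\begin{itemize}
\item $x_i=y_i=true$, and $B_i$ disappears;
\item $x_i=y_i=false$, and $B_i$ turns into $Q$.
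\end{itemize}
If the free choice is later reversed, the other outcome results in
the same way.

Call a node \emph{full} if it assigns all the variables $x_i,y_i$
and no others. We claim that the number of full nodes visited by
the search from a given node is
\begin{enumerate}
\item[(i)] exactly $2^{|S|}$, if the formula at this node is
$F_S\wedge Q$;
\item[(ii)] uniformly distributed on $\{1,\ldots,2^{|S|}\}$, if the
formula is $F_S$.
\end{enumerate}
We use induction on $s=|S|$. For $s=0$ the node itself is the only
full node visited. Let $s\ge1$, condition on the index $i$ picked
by the algorithm, and put $S'=S\setminus\{i\}$.

In case (i) both outcomes give $F_{S'}\wedge Q$. This formula is
unsatisfiable, so both are searched, and the count is
$2^{s-1}+2^{s-1}$.

In case (ii), with probability $\frac12$ the algorithm goes
directly to $F_{S'}$, where it will find a satisfying assignment.
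The count is then uniform on $\{1,\ldots,2^{s-1}\}$. Otherwise it
first visits $2^{s-1}$ full nodes while refuting $F_{S'}\wedge Q$,
and then goes to $F_{S'}$. The count is then uniform on
$\{2^{s-1}+1,\ldots,2^s\}$. The claim follows.

Each full node is entered by a choice of its own, so on input $F$
the number $T$ is at least a random variable uniform on
$\{1,\ldots,2^M\}$. Since $M\ge N/2-2$, we have obtained the
following result.

\begin{thm}\label{main}
For every $N\ge5$ there is a satisfiable formula in 4-CNF with $N$
variables and fewer than $5N$ clauses on which, for both GUC and
Randomized GUC and for every $t>0$,
$$P(T\le t)\le 4t\,2^{-N/2}.$$
\end{thm}

Theorem~\ref{old} follows at once. A formula in 4-CNF is in $k$-CNF
for every $k\ge4$. For every $c\in(0,1)$, both $\frac{c}{1+c}$ and
$\frac{2c}{2+3c}$ are less than $\frac12$. If $\alpha$ is either of
these numbers and $p$ is any positive polynomial, then
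$$P\bigl(T\le p(N)\,2^{\alpha N}\bigr)\le
4p(N)\,2^{-(\frac12-\alpha)N}=2^{-\Omega(N)}.$$

At this particular threshold, the calculations in \cite{Nik} give
an exceptional probability of order $2^{-\alpha N}$. This is
exponentially smaller than our estimate only if $\alpha>\frac14$,
which can happen for at most finitely many $k$ since $c_k\to0$. The
concern with this probability in \cite{Nik} is that the algorithm
might be restarted, and our bound survives restarts unchanged: runs
with prescribed cutoffs $t_1,t_2,\ldots$ of total length $t$
succeed with probability at most
$\sum_j4t_j2^{-N/2}=4t\,2^{-N/2}$.

\section{Hard formulas with longer clauses}
This section is not needed for Theorem~\ref{old}. It shows that the
exponent tends to $1$ as $k$ grows if pairs are replaced with
larger groups.

Let $k\ge4$, and let $Q$ now consist of all $2^{k-1}$ clauses of
length $k-1$ on $z_1,\ldots,z_{k-1}$. Take $M$ disjoint groups
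$X_1,\ldots,X_M$ of $k-2$ new variables each. Let $E_i$ consist of
the $2^{k-3}$ clauses of length $k-2$ which say that an even number
of variables in $X_i$ are false. The formula
$$F=\bigwedge_{i=1}^M\Bigl(E_i\wedge\bigwedge_{x\in X_i}(x\vee Q)\Bigr)$$
is satisfied exactly when all variables of all groups are true.

Consider a node at which no $z_j$ is assigned and each group is
either finished (completely assigned, with the right parity) or has
$r_i\ge2$ unassigned variables. Let $d$ be the sum of $r_i-1$ over
the unfinished groups, and call the node full if $d=0$. The root is
such a node, with $d=(k-3)M$. The current formula is satisfiable if
and only if all values assigned so far are $true$.

Let $d\ge1$. For an unfinished group, what remains of $E_i$ is a
parity condition written with clauses of length $r_i\le k-2$, and
each of its variables occurs in it equally often with both signs.
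All other clauses have length at least $k-1$, and each $z_j$ occurs
with both signs. So there are no unit clauses or pure literals, and
either algorithm makes a free choice in an unfinished group. Given
the variable, both values are equally likely. If $r_i=2$, a unit
clause then finishes the group with the right parity.

Either value thus leads to a node of the same kind with $d-1$ in
place of $d$. If the formula was satisfiable, the value $true$
keeps it satisfiable (the forced value, if any, is also $true$),
and the value $false$ does not. These are the only facts used in
the induction for (i) and (ii), which therefore applies with $d$ in
place of $|S|$. The number of full nodes visited from the root is
uniform on $\{1,\ldots,2^{(k-3)M}\}$, and we arrive at the
following bound.

\begin{thm}
For every $k\ge4$ and $M\ge1$ there is a satisfiable formula in
$k$-CNF with $N=(k-2)M+k-1$ variables and at most $2^kN$ clauses on
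which, for both GUC and Randomized GUC and for every $t>0$,
$$P(T\le t)\le t\,2^{-\left(1-\frac1{k-2}\right)(N-k+1)}.$$
\end{thm}

\section{Further work}
Our proof depends on the preference for shortest clauses and on
backtracking to the last free choice. An algorithm that splits on
the variables of $Q$ as soon as $Q$ appears refutes it in a
constant number of choices. So the argument does not replace those
of \cite{AHI,IK}, which allow an arbitrary choice of the splitting
variable.

We also use three different clause lengths, and therefore need
$k\ge4$, as does \cite{Nik}. One may ask for an equally short proof
for 3-CNF, and for the exact worst-case exponents of the two
algorithms on satisfiable formulas in $k$-CNF.

\begin{thebibliography}{99}
\bibitem{AHI} M. Alekhnovich, E.A. Hirsch, D. Itsykson. Exponential
lower bounds for the running time of DPLL algorithms on satisfiable
formulas. \emph{Journal of Automated Reasoning} 35 (2005), 51--72.

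\bibitem{ChaoFr} M.-T. Chao, J. Franco. Probabilistic analysis of a
generalization of the unit-clause literal selection heuristics for
the $k$-satisfiability problem. \emph{Information Sciences} 51
(1990), 289--314.

\bibitem{CGS} H. Chen, C. Gomes, B. Selman. Formal models of
heavy-tailed behavior in combinatorial search. In \emph{Proc. CP
2001}, LNCS 2239, 408--421.

\bibitem{DLL} M. Davis, G. Logemann, D. Loveland. A machine program
for theorem-proving. \emph{Communications of the ACM} 5 (1962),
394--397.

\bibitem{DP} M. Davis, H. Putnam. A computing procedure for
quantification theory. \emph{Journal of the ACM} 7 (1960),
201--215.

\bibitem{Gae} N. Gaevoy. Hard satisfiable formulas for DPLL
algorithms using heuristics with small memory. arXiv:2101.09528,
2021.

\bibitem{IK} D. Itsykson, A. Knop. Hard satisfiable formulas for
splittings by linear combinations. In \emph{Proc. SAT 2017},
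53--61.

\bibitem{Mack} A.K. Mackworth. Consistency in networks of
relations. \emph{Artificial Intelligence} 8 (1977), 99--118.

\bibitem{Nik} S.I. Nikolenko. Hard satisfiable instances for
DPLL-type algorithms. arXiv:cs/0301012, 2003; \emph{Journal of
Mathematical Sciences} 126 (2005), 1205--1209.

\bibitem{Ouy} M. Ouyang. How good are branching rules in DPLL?
\emph{Discrete Applied Mathematics} 89 (1998), 281--286; DIMACS
Technical Report 96-38.

\bibitem{PudImp} P. Pudl\'ak, R. Impagliazzo. A lower bound for DLL
algorithms for $k$-SAT. In \emph{Proc. SODA 2000}, 128--136.
\end{thebibliography}

\end{document}
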